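# A Dichotomy for Root-n Inference on Nearly Maximizing Data Adaptive Target Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose $n$ i.i.d. observations are used to search $K$ candidate means and to report a weighted average of the most promising ones. We assume sub-Gaussian candidates, unrestricted means, and covariance at most a given matrix $\Sigma$ with diagonal at most one. Let $w$ be the expected maximum of a $N(0,\Sigma)$ vector, and $w(k)$ the largest such expectation over covariances below $\Sigma$ of rank at most $k$. Call a search thorough if its empirical value falls short of the whole-sample maximum by $o(w/\sqrt n)$ in expectation. For $w\to\infty$ and $(\log K)^4=o(nw^6)$, we prove that there are only two possibilities. If $w(\lceil w^2\rceil)=o(w)$, a variance-penalized search inside the $V$-fold scheme of Hubbard, Kherad-Pajouh and van der Laan is thorough, and their estimator is uniformly asymptotically linear. No margin, uniqueness or Donsker condition is needed. Otherwise, no thorough search has a target that any estimator can estimate uniformly at rate $\sqrt n$. We also give a finite sample bound, with applications to gene selection and treatment rules.

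**Keywords:** asymptotic linearity, cross-validation, data adaptive parameter, Gaussian width, influence curve, minimax lower bound, sample splitting, winner's curse

## 1 Introduction

An analyst who searches many genes, subgroups or treatment rules would like to use the whole sample twice: to find something good, and to estimate how good it is. Hubbard, Kherad-Pajouh and van der Laan [1] proposed a framework for this purpose. A parameter is generated from the complement of each of $V$ folds and estimated on that fold, and the results are averaged. Their central limit theorem for this estimator avoids the Donsker conditions of their other two theorems.

It does require the influence curve of the generated parameter to approach a nonrandom limit. For a search this is a serious restriction, since the empirical maximizer violates it as soon as two distinct candidates are tied for best.

Later work has responded in three ways. Central limit theorems for cross-validation have been obtained under stability conditions on the algorithm [2–4], and recently under a locality condition [5]. The search has been weakened, by training sequentially on initial segments of the sample [6] or by replacing the maximum with a softmax [7, 8]. Or the exact winner has been kept and its interval corrected for selection [9]. To our knowledge, none of this work determines for which classes of candidates one must give something up.

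We answer that question for finite classes of sub-Gaussian means, in a model that bounds the covariance and leaves the means free. The class must be large enough that its maximal noise diverges, and it must satisfy a growth condition. As in [1], the target may be an average of candidates.

The answer depends on whether a fixed fraction of the maximal noise can be produced by noise of nearly the smallest conceivable rank. If it cannot, the estimator of [1], run with a suitable algorithm, loses nothing to first order in either the search or the confirmation. If it can, then searching this thoroughly destroys the $\sqrt n$ rate, whatever algorithm and estimator are used. In particular, whenever any method achieves a thorough search and the $\sqrt n$ rate, the $V$-fold method does.

### 1.1 Motivating example

One simulation in [1] ranks genes by their association with a phenotype and estimates the average association of the top 15. More generally, consider choosing $r$ out of $d$ genes. Suppose the per-subject gene scores are Gaussian with covariance at most the identity, $r\le d/2$, $d\to\infty$ and $r\log(d/r)=o(n)$.

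For every such $r$, the resubstitution estimator can be biased by a diverging number of standard errors, and the top set need not converge. The conditions in [1] therefore do not distinguish among values of $r$.

Our results do. When $d/r\to\infty$, one can report an average of gene sets that nearly maximizes the whole-sample criterion, with a valid interval asymptotically no longer than the worst-case interval for one pre-specified set. When $d/r$ stays bounded, no such average can be estimated uniformly at rate $\sqrt n$. Section 3.1 gives the details.

## 2 Methodology

Let $O_1,\ldots,O_n$ be i.i.d., and let $f_1,\ldots,f_K$ be given functions, $K\ge3$. Write $Y=(f_j(O))_{j\le K}$, let $P$ be its law, and let $\theta=E_PY$ be the vector of candidate parameters.

Fix $M\ge1$ and a positive semidefinite matrix $\Sigma$ with $\Sigma_{jj}\le1$. The model $\mathcal M$ consists of all $P$ with

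$$\operatorname{Cov}_P(Y)\preceq\Sigma,\qquad E_Pe^{\lambda(Y_j-\theta_j)}\le e^{M^2\lambda^2/2}\quad\text{for all }j,\lambda .$$

It contains $N(\theta,\Sigma')$ for every $\theta\in\mathbb R^K$ and every covariance $\Sigma'\preceq\Sigma$. Both $K$ and $\Sigma$ may depend on $n$. The letter $C$ denotes constants depending only on $M$.

Let $w=E\max_jZ_j$ for $Z\sim N(0,\Sigma)$. Define the *width profile*

$$w(k)=\max\Big\{E\max_jZ_j:\ Z\sim N(0,\Sigma'),\ \Sigma'\preceq\Sigma,\ \operatorname{rank}\Sigma'\le k\Big\}.$$

It is nondecreasing and satisfies

$$w(k)\le\min(\sqrt k,w),\qquad w(k+l)\le w(k)+w(l). \tag{1}$$

Thus noise of size $w$ requires rank at least $w^2$. The deciding quantity is the fraction of $w$ available at that rank,

$$\delta_n=w(\lceil w^2\rceil)/w .$$

A *search* is a possibly randomized map from the sample to a probability vector $\mu_n$ on $\{1,\ldots,K\}$. Its data adaptive target is $\psi_{n,0}=\mu_n\cdot\theta$. With $\bar Y$ the sample mean, its *shortfall* is

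$$S_n(\mu_n)=\sqrt n\,\big(\max_j\bar Y_j-\mu_n\cdot\bar Y\big).$$

The search is *thorough* if $\sup_{P\in\mathcal M}E_PS_n(\mu_n)=o(w)$.

Our search is as follows. Divide the sample into $V\ge2$ folds of equal size, leaving fewer than $V$ observations unused if necessary. Let $\bar Y_v$ be the mean of fold $v$. The other folds form the parameter-generating sample, of size $m$, with mean $\bar Y_{-v}$ and empirical covariance $\hat\Gamma_{-v}$. For a penalty $\tau>0$, let

$$\hat\mu_v\in\arg\max_\mu\Big\{\sqrt m\,\mu\cdot\bar Y_{-v}-\frac\tau2\,\mu^\top\hat\Gamma_{-v}\,\mu\Big\}. \tag{2}$$

Here and below $\mu$ ranges over probability vectors, and ties are resolved by least Euclidean norm. The target and estimator are those of [1]:

$$\mu_n=\frac1V\sum_v\hat\mu_v,\qquad \psi_{n,0}=\mu_n\cdot\theta,\qquad \psi_n=\frac1V\sum_v\hat\mu_v\cdot\bar Y_v. \tag{3}$$

Let $\sigma_n^2$ be the average over $v$ of the empirical variance of $\hat\mu_v\cdot Y$ on fold $v$. Put $\bar\mu=E_P\hat\mu_v$ and $IC_P(Y)=\bar\mu\cdot(Y-\theta)$. This is a nonrandom influence curve, with variance $\sigma_P^2\le1$. Define $R_n$ by

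$$\sqrt n(\psi_n-\psi_{n,0})=\frac1{\sqrt n}\sum_{i=1}^nIC_P(Y_i)+R_n .$$

**Theorem 1** *Suppose $w\to\infty$ and $(\log K)^4=o(nw^6)$.*

*(a) If $\delta_n\to0$, there are sequences $\tau_n$ and $V_n\to\infty$ for which the search (2)–(3) is thorough and $\sup_{P\in\mathcal M}E_PR_n^2\to0$. For every fixed $\sigma_0>0$, the interval*

$$\psi_n\pm z_{1-\alpha/2}\max(\sigma_n,\sigma_0)/\sqrt n \tag{4}$$

*has asymptotic coverage at least $1-\alpha$ for $\psi_{n,0}$, uniformly over $\mathcal M$. Its coverage tends to $1-\alpha$ uniformly over those $P$ with $\sigma_P\ge\sigma_0$.*

*(b) If $\delta_n\not\to0$, then for every thorough search, every estimator $\hat\psi_n$ of its target, and every $H<\infty$,*

$$\limsup_n\ \sup_{P\in\mathcal M}P\big(\sqrt n\,|\hat\psi_n-\psi_{n,0}|>H\big)\ge\tfrac12 .$$

When $w$ is of order $\sqrt{\log K}$, the growth condition is just $\log K=o(n)$. The floor $\sigma_0$ is there because an average of many candidates can have vanishing variance. Applying (b) to the midpoint of an interval shows that no interval with uniform asymptotic coverage above $1/2$ has length uniformly $O_P(n^{-1/2})$.

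**Comparison with the exact maximizer and the oracle estimator** For any search,

$$\sqrt n\,E_P\big(\max_j\theta_j-\psi_{n,0}\big)\le E_PS_n(\mu_n)+\sqrt n\,E_P\max_j(\bar Y_j-\theta_j).$$

Under the growth condition, Lemma 2 below bounds the last term by $(1+o(1))w$. A thorough search therefore keeps this first-order regret guarantee of the whole-sample maximizer.

In case (a), the estimation error is also that of an oracle who fixed the weights $\bar\mu$ in advance and used all $n$ observations. Some correction for selection remains essential: at $P=N(0,\Sigma)$, the resubstitution error $\sqrt n\,\mu_n\cdot(\bar Y-\theta)$ of any thorough search has mean $w-o(w)$.

All proofs are in the Supplemental Material.

### 2.1 Splitting the sample and penalizing the variance: a finite sample bound

Write $\|\mu\|_P^2=\mu^\top\operatorname{Cov}_P(Y)\mu$ and $\varepsilon_P^2=E_P\|\hat\mu_v-\bar\mu\|_P^2$. The latter is the mean squared $L^2(P)$ distance between the generated influence curve and $IC_P$. Define

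$$J(\tau)=\frac1{\tau^2}\sum_{k\ge1}\omega\Big(\frac{\tau\,w(k)}k\Big),\qquad \omega(x)=\int_0^1\min(1,x^2/u)\,du\le\min(1,4x^{3/2}).$$

**Theorem 2** *Let $V\ge2$ divide $n$, and let $m\ge\log K$, $\tau>0$ and $P\in\mathcal M$. The procedure (2)–(3) has the following properties.*

*(a) Every $j$ in the support of $\hat\mu_v$ satisfies*

$$\sqrt m\,\big(\max_l\bar Y_{-v,l}-\bar Y_{-v,j}\big)\le2\tau\max_l(\hat\Gamma_{-v})_{ll}.$$

*On the whole sample,*

$$E_PS_n(\mu_n)\le C\big\{\tau+w/\sqrt V+(\log K)^{2/3}n^{-1/6}\big\}.$$

*(b) The generated influence curve satisfies*

$$\varepsilon_P^2\le4J(\tau)+C\Big(\frac{\log K}m\Big)^{1/2}+C\Big(\frac{(\log K)^4}{m\tau^6}\Big)^{1/10}. \tag{5}$$

*(c) We have $E_PR_n^2\le V\varepsilon_P^2$ and $E_P|\sigma_n^2-\sigma_P^2|\le2\varepsilon_P+C\sqrt{V/n}$.*

The series $J$ plays the role that an entropy integral plays in a Donsker theorem. It can be small when $\tau$ is far below $w$, that is, when the penalty is much too weak to stop the search from fitting noise. Informally, the candidates favored by noise then point in many different directions, and averaging removes their random part.

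**Corollary 1** *Suppose $w(k)\le c_0(Dk)^{1/4}$ for all $k\ge D$, where $c_0$ is fixed and $D=D_n$ is a positive integer. If $V$ is fixed, $(\log K)^4=O(n)$ and $\tau^2/D\to\infty$, then $\sup_PE_PR_n^2\to0$, and (4) has the coverage properties in Theorem 1(a).*

*Conversely, for any $\Sigma$, any algorithm whose expected shortfall on its parameter-generating sample is at most $\tau$ throughout $\mathcal M$ has $\sup_P\varepsilon_P\ge(w(k)-\tau)/\sqrt k$ for every $k$.*

If also $w(D)$ is of order $\sqrt D$, then $\sqrt D$ is the threshold for the shortfall, on the parameter-generating sample, at which a convergent influence curve becomes possible. It involves neither $K$ nor $w$.

The rule (2) is the mean–variance portfolio of Markowitz [10], and for identity covariance it is the sparsemax [11]. Dimension-free Lipschitz approximations to the maximum over a simplex appear in [12]. Our proof is related to Eldan's use of Gaussian width to control a Hessian along a Brownian path [13], and to the multiple valleys phenomenon [14]. The additional step is to bound each singular value by the width at the corresponding rank.

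### 2.2 Using the whole sample in any way: no root-n estimator

**Theorem 3** *Suppose $k_n\to\infty$ and $w(k_n)\ge\delta\sqrt{k_n}$ for a fixed $\delta>0$. For every search with $\sup_{P\in\mathcal M}E_PS_n(\mu_n)=o(\sqrt{k_n})$, every estimator $\hat\psi_n$ and every $H<\infty$,*

$$\liminf_n\ \sup_{P\in\mathcal M}P\big(\sqrt n\,|\hat\psi_n-\psi_{n,0}|>H\big)\ge\tfrac12 .$$

The estimator may know the search algorithm, rerun it, and split the sample as it likes. The least favorable laws are Gaussian, and their construction uses both unrestricted means and singular covariances below $\Sigma$.

The proof finds an almost exact cube in a contraction of the class. A search with small shortfall must then nearly follow the signs of the observations, and the resulting target is too rough to estimate. Unlike in the impossibility results for fixed nondifferentiable functionals [15], the analyst here chooses the target, and it is the rate that fails.

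## 3 Examples

The following calculation covers many classes. Suppose $f_j-\theta_j=\sum_ic_{ji}\phi_i$ for a finite family $(\phi_i)$ with covariance at most the identity. Suppose each vector $c_j$ has Euclidean norm at most one and at most $D$ nonzero entries. We may then take $\Sigma_{jl}=\langle c_j,c_l\rangle$.

A centered Gaussian vector with covariance below $\Sigma$ and rank at most $k$ can be written as $Z_j=\langle c_j,\gamma\rangle$. Here $\gamma$ is centered Gaussian, with covariance at most the identity and trace at most $k$. Hölder's inequality gives $Z_j\le D^{1/4}|\gamma|_4$, and $E|\gamma|_4^4\le3k$. Hence

$$w(k)\le(3Dk)^{1/4}. \tag{6}$$

### 3.1 Inference for the average effect of data adaptively selected genes

Let $G\in\mathbb R^d$ be the score vector of Section 1.1. The candidates are $r^{-1/2}\sum_{i\in I}G_i$ for $|I|=r$, so (6) holds with $D=r$.

Both $w^2$ and $\log K$ are of order $r\log(d/r)$. The upper bounds follow from $w^2\le2\log K\le2r\log(ed/r)$. For the lower bounds, take the maximum within each of $r$ disjoint groups of genes.

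The conditions of Theorem 1 therefore hold, and $\delta_n=O(\{\log(d/r)\}^{-1/4})$. Case (a) applies when $d/r\to\infty$.

If $d/r$ is bounded, then $r\to\infty$ and a thorough search has expected shortfall $o(\sqrt r)$. Take

$$G_{2i-1}=-G_{2i}=Z_i/\sqrt2,\qquad i\le r,$$

with the $Z_i$ independent unit-variance normals and all other scores zero. As linear functions of $Z$, the candidates lie in the cube $[-1,1]^r/\sqrt{2r}$ and include all its vertices. By the remark after the proof of Theorem 3, uniform $\sqrt n$ estimation is impossible already within this Gaussian gene model.

### 3.2 Inference for the impact of a data adaptively determined treatment rule

Let $O$ be an observation from a trial with a bounded outcome and known treatment probabilities bounded away from zero and one. Suppose it includes a vector $W$ of $d$ independent, nondegenerate binary covariates. Let $\Delta(O)$ be the inverse probability weighted treatment contrast, scaled so that $|\Delta|\le1$.

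Consider all rules $h_j(W)\in\{0,1\}$ that use at most $s$ covariates, with $s$ fixed. The mean of $f_j=\Delta h_j$ is the scaled gain of rule $h_j$ over treating nobody. A weighted average of candidates corresponds to a randomized rule.

Products $\chi_I$ of standardized covariates are orthonormal, and each $h_j$ involves at most $2^s$ of them. The centered functions $\Delta\chi_I-E(\Delta\chi_I)$ have covariance at most the identity. Thus (6) holds with $D=2^s$, whatever the marginal laws of the covariates.

For fixed $V$ and $(\log d)^4=O(n)$, Corollary 1 applies with any $\tau\to\infty$. Every rule used is within $2\tau/\sqrt m$ of the best on its parameter-generating sample, and (4) is uniformly asymptotically valid. The optimal rule need not be unique, and the treatment may have no effect at all.

## 4 Conclusion

In the model and regime of Theorem 1, the ratio $\delta_n$ decides whether exploration and confirmation can both use the whole sample to first order. When they can, the convergence assumed in [1] can be produced by a quadratic program, and their estimator suffices. When they cannot, no change of estimator helps.

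The results concern weighted averages of finitely many mean-type parameters, and the positive results make no claim about a single selected candidate. Choosing $\tau$ and $V$ requires bounds on the width profile. The rates in (5) are slow, and we have not assessed finite sample performance. In case (a), the smallest whole-sample shortfall compatible with $\sqrt n$ inference remains open.

## References

1. Hubbard AE, Kherad-Pajouh S, van der Laan MJ. Statistical inference for data adaptive target parameters. Int J Biostat 2016;12:3–19.
2. Bayle P, Bayle A, Janson L, Mackey L. Cross-validation confidence intervals for test error. Adv Neural Inf Process Syst 2020;33:16339–50.
3. Austern M, Zhou W. Asymptotics of cross-validation. Ann Inst Henri Poincaré Probab Stat 2025;61:2804–65.
4. Lei J. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.
5. Fava B. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944, 2026.
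6. Luedtke AR, van der Laan MJ. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. Ann Stat 2016;44:713–42.
7. Zhang T, Lee H, Lei J. Winners with confidence: discrete argmin inference with an application to model selection. arXiv:2408.02060, 2024.
8. Bakshi S, Gao L, Gao Z, Panigrahi S. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.
9. Andrews I, Kitagawa T, McCloskey A. Inference on winners. Q J Econ 2024;139:305–58.
10. Markowitz H. Portfolio selection. J Finance 1952;7:77–91.
11. Martins AFT, Astudillo RF. From softmax to sparsemax: a sparse model of attention and multi-label classification. Proc Int Conf Mach Learn, 2016.
12. Epasto A, Mahdian M, Mirrokni V, Zampetakis M. Optimal approximation–smoothness tradeoffs for soft-max functions. Adv Neural Inf Process Syst 2020;33.
13. Eldan R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom Funct Anal 2018;28:1548–96.
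14. Chatterjee S. Superconcentration and related topics. Cham: Springer, 2014.
15. Hirano K, Porter JR. Impossibility results for nondifferentiable functionals. Econometrica 2012;80:1769–90.
16. Chatterjee S. A simple invariance theorem. arXiv:math/0508213, 2005.
17. Mendelson S, Vershynin R. Entropy and the combinatorial dimension. Invent Math 2003;152:37–55.
18. Alon N, Ben-David S, Cesa-Bianchi N, Haussler D. Scale-sensitive dimensions, uniform convergence, and learnability. J ACM 1997;44:615–31.
19. Zhang C-H. Estimation of sums of random variables: examples and information bounds. Ann Stat 2005;33:2022–41.
20. Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Stat 2011;39:1012–41.

## Supplemental Material: proofs

Throughout, $g$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $L=\log K$.

To verify (1), write a centered Gaussian vector of rank at most $k$ as $Z_j=\langle t_j,g\rangle$, with $t_j$ in the unit ball of $\mathbb R^k$. This gives $w(k)\le\sqrt k$. Adding independent centered Gaussian noise cannot decrease an expected maximum, so $w(k)\le w$. Splitting the coordinates of $g$ into two groups gives subadditivity.

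### S.1 Proof of Theorem 2

Fix $P$. Put $\Gamma=\operatorname{Cov}_P(Y)$ and $\|\cdot\|=\|\cdot\|_P$. Let $\mu(x)$ maximize $F_x(\mu)=\mu\cdot x-\frac\tau2\|\mu\|^2$. First-order optimality gives

$$F_x(\mu)\le F_x(\mu(x))-\tfrac\tau2\|\mu-\mu(x)\|^2\quad\text{for all }\mu. \tag{7}$$

**Lemma 1** *If $Z\sim N(0,\Gamma)$ and $a\in\mathbb R^K$, then $E\|\mu(a+Z)-E\mu(a+Z)\|^2\le J(\tau)$.*

*Proof.* Choose $t_j\in\mathbb R^K$ with Gram matrix $\Gamma$. Put $(Ty)_j=\langle t_j,y\rangle$ and $h(y)=\sum_j\mu_j(a+Ty)\,t_j$. The quantity to be bounded is $E|h(g)-Eh(g)|^2$.

Adding two instances of (7) gives

$$\tau\|\mu(x)-\mu(x')\|^2\le(\mu(x)-\mu(x'))\cdot(x-x').$$

Hence $\tau|h(y)-h(y')|^2\le\langle h(y)-h(y'),y-y'\rangle$, so $h$ is $1/\tau$-Lipschitz.

Let $h_u(y)=Eh(y+\sqrt u\,g)$, and let $B$ be a standard Brownian motion. The Itô isometry for the martingale $h_{1-t}(B_t)$ gives

$$E|h(g)-Eh(g)|^2=\int_0^1E\|\nabla h_u(B_{1-u})\|_F^2\,du, \tag{8}$$

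where $\|\cdot\|_F$ is the Frobenius norm.

Fix $u$ and $y$. Take a singular value decomposition

$$\nabla h_u(y)=u^{-1/2}E\big[h(y+\sqrt u\,g)\,g^\top\big]=\sum_i\lambda_ip_iq_i^\top,\qquad \lambda_1\ge\lambda_2\ge\cdots.$$

The Lipschitz property gives $\lambda_1\le1/\tau$.

Put $\gamma=\sum_{i\le k}\langle q_i,g\rangle p_i$, a standard Gaussian vector on a $k$-dimensional subspace. The covariance of $T\gamma$ is at most $\Gamma\preceq\Sigma$ and has rank at most $k$. Since $h$ takes values in the convex hull of the $t_j$,

$$k\lambda_k\le\sum_{i\le k}\lambda_i=u^{-1/2}E\langle h(y+\sqrt u\,g),\gamma\rangle\le u^{-1/2}w(k).$$

Thus $\lambda_k^2\le\min\{\tau^{-2},w(k)^2/(k^2u)\}$. Summing over $k$ and integrating in (8) gives $J(\tau)$. ∎

The next lemma is a version of the Lindeberg argument for maxima [16].

**Lemma 2** *Let $\xi_1,\ldots,\xi_m$ be i.i.d. centered vectors in $\mathbb R^N$, $N\ge2$, whose coordinates are sub-Gaussian with parameter $M$. Let $Z$ be centered Gaussian with the same covariance. For every $b\in\mathbb R^N$,*

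$$\Big|E\max_I\Big(b_I+m^{-1/2}\sum_i\xi_{iI}\Big)-E\max_I(b_I+Z_I)\Big|\le C(\log N)^{2/3}m^{-1/6}.$$

*Proof.* Both expectations lie between $\max_Ib_I$ and $\max_Ib_I+M\sqrt{2\log N}$. This settles the case $\log N>m$.

Otherwise put $\beta=(\log N)^{1/3}m^{1/6}/M$, so that $\beta\le\sqrt m/M$. The function $G(x)=\beta^{-1}\log\sum_Ie^{\beta x_I}$ is within $\beta^{-1}\log N$ of the maximum.

Replace the summands $\xi_i/\sqrt m$ by Gaussian ones, one at a time. At a given step, let $x$ be $b$ plus the other summands, let $y$ be either version of the current summand, and let $\pi$ be the probability vector with $\pi_I\propto e^{\beta x_I}$.

The third derivative of $s\mapsto G(x+sy)$ is $\beta^2$ times the third central moment of $y_I$ under weights proportional to $\pi_Ie^{\beta sy_I}$. Apply Jensen's inequality to their normalizing constant. For $0\le s\le1$, the derivative is then at most

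$$8\beta^2\sum_I\pi_I|y_I|^3e^{\beta|y_I|+\beta|\pi\cdot y|}$$

in absolute value. Given $x$, both $y_I$ and $\pi\cdot y$ are sub-Gaussian with parameter $M/\sqrt m\le1/\beta$. By Hölder's inequality, this bound has expectation at most $C\beta^2m^{-3/2}$.

The Taylor terms of order at most two have equal expectations for the two versions of $y$. The total error is therefore at most $2\beta^{-1}\log N+C\beta^2m^{-1/2}$, as required. ∎

*Part (b).* Put $X=\sqrt m\,\bar Y_{-v}$ and $X'=\sqrt m\,\theta+Z$, where $Z\sim N(0,\Gamma)$. Let $\mu^\circ=E\mu(X')$, and define

$$\Phi_1(x)=\max_\mu F_x(\mu),\qquad \Phi_2(x)=\max_\mu\big\{F_x(\mu)-\tfrac\tau2\|\mu-\mu^\circ\|^2\big\}.$$

Then

$$\tfrac\tau4\|\mu(x)-\mu^\circ\|^2\le\Phi_1(x)-\Phi_2(x)\le\tfrac\tau2\|\mu(x)-\mu^\circ\|^2. \tag{9}$$

The upper bound follows by taking $\mu=\mu(x)$ in $\Phi_2$. The lower bound follows from (7) and $\|\mu-\mu(x)\|^2+\|\mu-\mu^\circ\|^2\ge\frac12\|\mu(x)-\mu^\circ\|^2$. So it is enough to compare expected maxima at $X$ and $X'$.

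Each objective is an affine function of $\mu$ minus $\frac{\tau'}2\|\mu\|^2$, with $\tau'\le2\tau$. We use Maurey's sampling argument. The empirical distribution $\tilde\mu$ of $r$ independent draws from $\mu$ satisfies $E\tilde\mu=\mu$ and $E\|\tilde\mu\|^2\le\|\mu\|^2+1/r$. Restricting either maximum to such empirical distributions therefore lowers it by at most $\tau/r$.

The restricted maximum is over $K^r$ affine functions of $x$. Their linear parts are convex combinations of coordinates, which preserve the sub-Gaussian parameter. With $\eta=L^{2/3}/(\tau m^{1/6})$, Lemma 2 gives

$$|E\Phi_i(X)-E\Phi_i(X')|\le\tau/r+C\tau r^{2/3}\eta,\qquad i=1,2.$$

We may assume $\eta\le1$, since $\varepsilon_P\le1$. Take $r=\lceil\eta^{-3/5}\rceil$. By (9) and Lemma 1,

$$E\|\mu(X)-\mu^\circ\|^2\le2J(\tau)+C\eta^{3/5}. \tag{10}$$

Next let $\zeta$ be the largest absolute entry of $\hat\Gamma_{-v}-\Gamma$. Products of centered coordinates are sub-exponential. Bernstein's inequality and a union bound give $E\zeta\le C\sqrt{L/m}$, because $L\le m$.

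The objective in (2) differs from $F_X$ by at most $\tau\zeta/2$. Hence $F_X(\hat\mu_v)\ge\Phi_1(X)-\tau\zeta$, and (7) gives $\|\hat\mu_v-\mu(X)\|^2\le2\zeta$. Therefore

$$\varepsilon_P^2\le E\|\hat\mu_v-\mu^\circ\|^2\le4E\zeta+2E\|\mu(X)-\mu^\circ\|^2.$$

Together with (10), this proves (5).

*Part (a).* By optimality in (2), every $j$ in the support of $\hat\mu_v$ maximizes $X_j-\tau(\hat\Gamma_{-v}\hat\mu_v)_j$. Each entry of $\hat\Gamma_{-v}\hat\mu_v$ is at most $\max_l(\hat\Gamma_{-v})_{ll}\le1+\zeta$ in absolute value. This proves the first claim.

For the second, put

$$A=\sqrt n(\bar Y-\bar Y_{-v})=\frac{\sqrt n}V(\bar Y_v-\theta)-\frac{\sqrt n}V(\bar Y_{-v}-\theta).$$

Then

$$S_n(\hat\mu_v)\le2\sqrt{n/m}\;\tau(1+\zeta)+\max_jA_j+\max_j(-A_j).$$

Apply Lemma 2 to each of the two means in $A$. Each of the last two terms has expectation at most $2V^{-1/2}\{w+CL^{2/3}(V/n)^{1/6}\}$. Since $S_n$ is affine in its argument, averaging over $v$ gives the claim.

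*Part (c).* We have

$$R_n=\frac{\sqrt n}V\sum_v(\hat\mu_v-\bar\mu)\cdot(\bar Y_v-\theta).$$

Since $\hat\mu_v$ is independent of fold $v$, each summand has second moment $V\varepsilon_P^2/n$. Minkowski's inequality gives $ER_n^2\le V\varepsilon_P^2$.

Given $\hat\mu_v$, the variable $\hat\mu_v\cdot(Y-\theta)$ has fourth moment at most $C$. Its empirical variance on fold $v$ is thus within $C\sqrt{V/n}$ of $\|\hat\mu_v\|^2$ in $L^1$. Finally, $\big|\|\hat\mu_v\|^2-\|\bar\mu\|^2\big|\le2\|\hat\mu_v-\bar\mu\|$. ∎

### S.2 Proof of Theorem 3

That sets of large width contain large coordinate cubes is a theme of Elton's theorem and its extensions [17]. We need a nearly exact cube, at a cost only polylogarithmic in the precision. The counting argument follows [18] and [17].

**Lemma 3** *Let $t_1,\ldots,t_K$ lie in the unit ball of $\mathbb R^k$, with $E\max_j\langle t_j,g\rangle\ge\delta\sqrt k$. There are $c,A>0$, depending only on $\delta$, with the following property. For every integer $q\ge16A/\delta$ and all $k\ge k_0(\delta,q)$, there exist*

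- *an integer $\ell$ with $ck/(\log q)^2\le\ell\le k$, and a number $\rho\in[c/\log q,1]$;*
- *vectors $s_1,\ldots,s_K$ in the unit ball of $\mathbb R^\ell$, whose Gram matrix is at most that of the $t_j$;*
- *a vector $s_0$ with $|s_0|\le2$, and distinct indices $j(\sigma)$ for $\sigma\in\{-1,1\}^\ell$,*

*such that*

$$\big|s_{j(\sigma)}-s_0-\rho\sigma/\sqrt\ell\big|\le A/q\quad\text{for all }\sigma. \tag{11}$$

*Proof.* Put $\gamma=(\delta/8)^4/9$, $A=\gamma^{-1/2}$ and $x_j=\sqrt k\,t_j$. Each $x_j$ has at most $\gamma k$ coordinates outside $[-A,A]$. Say that coordinate $i$ *separates* $j$ and $l$ if $x_{ji},x_{li}\in[-A,A]$ and $|x_{ji}-x_{li}|\ge\delta/4$.

*Step 1: a large separated set.* Let $\mathcal N$ be a maximal set of indices, any two of which are separated by at least $\gamma k$ coordinates. For every $j$ there is $l\in\mathcal N$ such that $|x_{ji}-x_{li}|<\delta/4$ outside a set of at most $3\gamma k$ coordinates. By the Cauchy–Schwarz and Hölder inequalities,

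$$\langle t_j-t_l,g\rangle\le(\delta/4)|g|+2(3\gamma k)^{1/4}|g|_4 .$$

The right side does not depend on $j$, and its expectation is at most $\delta\sqrt k/2$. Hence $\sqrt{2\log|\mathcal N|}\ge\delta\sqrt k/2$, that is, $\log|\mathcal N|\ge\delta^2k/8$.

*Step 2: counting patterns.* Partition $[-A,A]$ into $q$ equal cells. Separated values lie in cells whose centers are at least $\delta/8$ apart.

A *pattern* is a set $I$ of coordinates together with, for each $i\in I$, a pair of cells whose centers are at least $\delta/8$ apart. A set $F\subset\mathcal N$ *realizes* the pattern if each of the $2^{|I|}$ ways of choosing one cell per pair is matched by some $x_j$ with $j\in F$. Let $\kappa(F)$ count the patterns realized by $F$, including the empty pattern when $F$ is nonempty.

Suppose $|F|\ge2$. There are at least $\gamma k|F|^2/2$ triples $(j,l,i)$ with $j,l\in F$ and $i$ separating them. So some coordinate $i$ and some admissible pair of cells determine subsets $F',F''\subset F$ with $|F'||F''|\ge|F|^2/R$, where $R=2q^2/\gamma$. Each subset has at least $|F|/R$ elements.

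No pattern realized by $F'$ or $F''$ involves $i$. A pattern realized by both extends, by adding $i$, to a further pattern realized by $F$. Therefore $\kappa(F)\ge\kappa(F')+\kappa(F'')$. By induction, $|F|\ge R^a$ implies $\kappa(F)\ge2^a$ for integers $a\ge0$.

Let $\ell$ be the largest size of a pattern realized by $\mathcal N$. For large $k$ we have $\ell\ge1$. There are at most $(ekq^2/\ell)^\ell$ patterns of size at most $\ell$, so

$$\ell\log(ekq^2/\ell)\ge\Big\lfloor\frac{\delta^2k}{8\log R}\Big\rfloor\log2 .$$

For large $k$, the right side is at least $c_1(\delta)k/\log q$. Since $x\log(eq^2/x)$ increases on $(0,1]$, this forces $\ell/k\ge c_2(\delta)/(\log q)^2$.

*Step 3: contraction.* Keep only the coordinates of a largest pattern. Multiply each by $\delta/8$ divided by the distance between its two cell centers. This linear map is a contraction; let $s_j$ be the image of $t_j$.

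Let $s_0$ be the image of the vector of midpoints between the centers, divided by $\sqrt k$. Put $\rho=(\delta/16)\sqrt{\ell/k}$. Every point of a cell is within $A/q$ of its center, which gives (11). Averaging (11) over $\sigma$ gives $|s_0|\le2$. ∎

*Proof of Theorem 3.* Write $k=k_n$. Choose $t_j\in\mathbb R^k$ whose Gram matrix attains $w(k)$. Fix $\eta\in(0,1)$ and a large integer $N$. Apply Lemma 3 with $q=N^3$, and put $e_0=A/N^3$. Limits are taken as $n\to\infty$ with $\eta$ and $N$ fixed, so $\ell\to\infty$ and $k/\ell$ is bounded.

*Step 1: a submodel.* Put $b_j=0$ for the indices $j(\sigma)$, and $b_j=k$ for all others. For $u\in\mathbb R^\ell$, let $Z_1,\ldots,Z_n$ be i.i.d. $N(u/\sqrt n,I_\ell)$, and set

$$Y_{ij}=\langle s_j,Z_i\rangle-b_j/\sqrt n .$$

These laws belong to $\mathcal M$. We may let the estimator see the $Z_i$, and we count any external randomization as data.

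The statistic $U=\sqrt n\,\bar Z\sim N(u,I_\ell)$ is sufficient. With $h=\sum_j\mu_{n,j}s_j$, we have $|h|\le1$ and

$$\sqrt n\,\bar Y_j=\langle s_j,U\rangle-b_j,\qquad \sqrt n\,\psi_{n,0}=\langle h,u\rangle-\mu_n\cdot b .$$

*Step 2: two priors.* We perturb a product prior, in the spirit of the lower bounds in [19, 20]. Define

$$\chi(v)=\frac\eta{\sqrt N}\sum_{\nu=1}^N\big(e^{-\nu^2}-e^{\nu^2}\cos2\nu v\big),\qquad \varphi(x)=\frac\eta{\sqrt N}\sum_{\nu=1}^N\big(e^{-\nu^2}-\cos\nu x\big).$$

Under prior 0, the $u_i$ are i.i.d. $N(0,1)$. Then $U_i\sim N(0,2)$ and $u_i\mid U_i\sim N(U_i/2,1/2)$. It follows that $E[\chi(u_i)\mid U_i]=\varphi(U_i)$ and $E\chi(u_i)=0$.

Under prior 1, the $u_i$ are i.i.d. with density $1+\chi/\sqrt\ell$ relative to $N(0,1)$. This is a density for large $n$, because $\chi$ is bounded.

Let $Q_0$ and $Q_1$ be the resulting laws of the data. Their likelihood ratio is $\prod_i\{1+\varphi(U_i)/\sqrt\ell\}$, and

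$$E_{Q_0}\varphi(U_i)^2\le\frac{\eta^2}{2N}\sum_{\nu,\nu'}\big(e^{-(\nu-\nu')^2}+e^{-(\nu+\nu')^2}\big)\le\eta^2 .$$

So their chi-square divergence is at most $e^{\eta^2}-1$, and their total variation distance is at most $\eta$.

Let $T_a$ be the posterior mean of $\sqrt n\,\psi_{n,0}$ under prior $a$. Under either posterior, the $u_i$ are independent, with variances at most one for large $n$. The posterior variance of $\sqrt n\,\psi_{n,0}$ is therefore at most one.

Tweedie's formula states that $E[u_i\mid U_i=x]=x+(\log p)'(x)$, where $p$ is the marginal density of $U_i$. The two posterior means of $u_i$ thus differ by $\varphi'(U_i)/\{\sqrt\ell+\varphi(U_i)\}$. Uniformly in the data,

$$T_1-T_0=\langle h,y\rangle+o(1),\qquad y_i=\varphi'(U_i)/\sqrt\ell . \tag{12}$$

The function $\varphi'(x)=\eta N^{-1/2}\sum_\nu\nu\sin\nu x$ is odd and satisfies

$$|\varphi'(x)|\le\min\big(N^{3/2},N^{5/2}|x|\big). \tag{13}$$

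For the $N(0,2)$ density $p$, integration by parts and the Riemann–Lebesgue lemma give

$$2\nu\int_0^\infty\sin(\nu x)\,p(x)\,dx\to2p(0)=\pi^{-1/2}\quad\text{as }\nu\to\infty .$$

Hence, for large $N$,

$$E_{Q_0}\big[\operatorname{sgn}(U_i)\,\varphi'(U_i)\big]\ge\eta\sqrt N/2 . \tag{14}$$

*Step 3: the search must follow the signs.* In this step and the next, $o_P$ refers to $Q_0$. By assumption $S_n=o_P(\sqrt\ell)$. Also $|U|\le2\sqrt\ell$ with probability tending to one.

Let $\lambda$ be the weight that $\mu_n$ places outside the indices $j(\sigma)$. Then $S_n\ge\lambda(k-2|U|)$, so $\lambda=o_P(1)$.

Put $\bar\sigma=\sum_\sigma\mu_{n,j(\sigma)}\,\sigma\in[-1,1]^\ell$. By (11),

$$\big|h-s_0-\rho\bar\sigma/\sqrt\ell\big|\le e_0+3\lambda . \tag{15}$$

Compare $\mu_n$ with the candidate $j(\operatorname{sgn}U)$. Since $b\ge0$, (11) and (15) give

$$S_n\ge\frac\rho{\sqrt\ell}\sum_i|U_i|\,|\operatorname{sgn}U_i-\bar\sigma_i|-(2e_0+3\lambda)|U| .$$

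Therefore

$$\frac\rho\ell\sum_i|U_i|\,|\operatorname{sgn}U_i-\bar\sigma_i|\le4e_0+o_P(1). \tag{16}$$

*Step 4: the posterior means are far apart.* The variable $\langle s_0,y\rangle$ has mean zero and variance at most $4N^3/\ell$, so it is $o_P(1)$. Also $|y|\le N^{3/2}$. From (12) and (15),

$$T_1-T_0\ge\frac\rho\ell\sum_i\bar\sigma_i\,\varphi'(U_i)-e_0N^{3/2}-o_P(1).$$

By (13) and (16), replacing $\bar\sigma_i$ with $\operatorname{sgn}U_i$ costs at most $4e_0N^{5/2}+o_P(1)$. The law of large numbers and (14) now yield

$$T_1-T_0\ge\frac{c\,\eta\sqrt N}{6\log N}-\frac{5A}{\sqrt N}-o_P(1). \tag{17}$$

*Step 5: conclusion.* Put $H'=H+\eta^{-1/2}$. Choose $N$ so that the deterministic part of (17) exceeds $2H'+1$. This is possible because $c$ and $A$ depend only on $\delta$.

Let $E_a=\{|\sqrt n\,\hat\psi_n-T_a|\le H'\}$ for $a=0,1$. Then $Q_0(E_0\cap E_1)\to0$, and so

$$Q_0(E_0)+Q_1(E_1)\le1+\eta+o(1).$$

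By Chebyshev's inequality for the posterior, the probability under prior $a$ that $\sqrt n\,|\hat\psi_n-\psi_{n,0}|\le H$ is at most $Q_a(E_a)+\eta$. For one of the two priors it is thus at most $(1+3\eta)/2+o(1)$. The same bound holds for the infimum over $\mathcal M$. Letting $\eta\to0$ completes the proof. ∎

**Remark.** Suppose the $s_j$ all lie in a cube $\rho[-1,1]^\ell/\sqrt\ell$ and include its vertices, with $\rho\in(0,1]$ fixed and $\ell\to\infty$. Suppose also that the expected shortfall is $o(\sqrt\ell)$ uniformly in $u$. Take $b=0$, and define $\bar\sigma$ by $h=\rho\bar\sigma/\sqrt\ell$. Then (15) and (16) hold with $s_0=0$ and $e_0=\lambda=0$, and the rest of the proof is unchanged. This is the case used in Section 3.1.

### S.3 Proofs of Theorem 1 and Corollary 1

*Theorem 1(a).* Put $k_*=\lceil w^2\rceil$. By (1),

$$w(k)\le w\min\{1,\delta_n(1+k/k_*)\}.$$

The function $x\mapsto\min\{1,\delta_n(1+x)\}/x$ is decreasing, and $\omega$ is nondecreasing. For fixed $a>0$ and $w\ge1$, comparison of the sum with an integral gives

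$$J(aw)\le\frac2{a^2}\int_0^\infty\omega\Big(\frac{a\min\{1,\delta_n(1+x)\}}x\Big)\,dx .$$

The integrand tends to zero pointwise and is dominated by the integrable function $\omega(a/x)$. So $J(aw)\to0$.

Since $w^2\le2L$, the growth condition implies $L=o(n)$. It also implies $L^4/\{n(aw)^6\}\to0$. Hence the right side of (5), with $\tau=aw$ and $m=n/2$, tends to zero for every fixed $a$.

Choose $a_n\to0$ so slowly that this bound, now denoted $b_n$, still tends to zero for $\tau_n=a_nw$. Then choose $V_n\to\infty$ so slowly that $V_nb_n\to0$ and $V_nL/n\to0$. Theorem 2 gives, uniformly over $\mathcal M$,

$$E_PS_n(\mu_n)=o(w),\qquad E_PR_n^2\to0,\qquad E_P|\sigma_n^2-\sigma_P^2|\to0 .$$

If $V_n$ does not divide $n$, omitting the unused observations changes $\sqrt n\,\bar Y$ by a centered vector whose coordinates are sub-Gaussian with parameter $O(\sqrt{V_n/n})$. This changes the expected shortfall by $O(\sqrt{V_nL/n})$ and the linear term by $o(1)$ in $L^2$. The conclusions are unaffected.

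For coverage, take any sequence of laws in $\mathcal M$ and pass to a subsequence with $\sigma_P\to\sigma$. The third absolute moments of $IC_P$ are bounded. So $\sqrt n(\psi_n-\psi_{n,0})$ converges in law to $N(0,\sigma^2)$, by Lyapunov's theorem if $\sigma>0$ and by Chebyshev's inequality if $\sigma=0$. Also $\max(\sigma_n,\sigma_0)\to\max(\sigma,\sigma_0)$ in probability. The limiting coverage is at least $1-\alpha$, with equality when $\sigma\ge\sigma_0$.

*Theorem 1(b).* Along a subsequence, $\delta_n\ge\delta'>0$. For large $n$ in this subsequence, $w(k_*)\ge\delta'\sqrt{k_*/2}$. A thorough search has expected shortfall $o(\sqrt{k_*})$, so Theorem 3 applies. ∎

*Corollary 1.* Use $\omega\le1$ for $k\le D$, and $\omega(x)\le4x^{3/2}$ for $k>D$. Since $\sum_{k>D}k^{-9/8}\le8D^{-1/8}$,

$$J(\tau)\le D/\tau^2+32\,c_0^{3/2}(D/\tau^2)^{1/4}\to0 .$$

The other terms of (5) also vanish. Linearity and coverage follow as above.

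For the converse, take $P=N(0,\Sigma')$, where $\Sigma'$ attains $w(k)$. Write $\sqrt m\,\bar Y_{-v,j}=\langle t_j,g\rangle$ with $t_j,g\in\mathbb R^k$, and put $h=\sum_j\hat\mu_{v,j}t_j$. Then

$$w(k)-\tau\le E\langle h,g\rangle=E\langle h-Eh,g\rangle\le\varepsilon_P\sqrt k .\qquad ∎$$
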